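# The Exact Single-Sample Complexity of Gradient Mapping Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Yurtsever recently analyzed an adaptive proximal gradient method whose step size accumulates the norms of past gradient mappings. Their guarantee for stochastic nonconvex problems requires large or growing batches. We show that the unmodified method finds approximately stationary points with one sample per iteration, and we determine its worst-case complexity, including logarithmic factors. For accuracy $\epsilon$ and noise level $\sigma$ with $\epsilon\ll\sigma\le1$, the complexity is $\Theta(\sigma^2\epsilon^{-4}\log(\sigma/\epsilon))$ if the iterates are bounded, $\Theta(\sigma^4\epsilon^{-6}\log^2(\sigma/\epsilon))$ if only the steps are bounded, and $\Theta(\sigma^{10}\epsilon^{-12})$ under bounded variance alone. The upper bounds hold for all hyperparameters and reduce to $O(\epsilon^{-2})$ without noise. The lower bounds use polyhedral constraints in dimension at most nine. The exponent $6$ is caused by the proximal step: a projection can hide bounded symmetric noise from the accumulator and turn it into uphill motion on every sample path.

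## 1 Introduction

Consider the stochastic composite problem
$$
\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f(x)=\mathbb E_\xi[\ell(x;\xi)],\tag{1.1}
$$
in which $f$ is smooth and possibly nonconvex, and $h$ is proper, closed and convex. Given a stochastic gradient $g_k$ at $x_k$, the proximal gradient method sets
$$
x_{k+1}=\operatorname{prox}_{\eta_kh}(x_k-\eta_kg_k).\tag{PG}
$$
With tuned parameters, it finds an $\epsilon$-stationary point from $O(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ samples, and this is optimal [2]. The first proof used large batches [14]. Davis and Drusvyatskiy [10] later showed that one sample per iteration gives the same complexity.

AdaGrad [11] avoids tuning by accumulating squared gradient norms. This rule is poorly suited to (1.1), because $\nabla f$ need not vanish at a solution [7]. Wang and Yurtsever [23] use instead
$$
\eta_k=\frac{\eta}{S_k},\qquad S_k^2=\gamma^2+\sum_{j<k}\Big\|\frac{x_j-x_{j+1}}{\eta_j}\Big\|^2,\tag{1.2}
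$$
and prove that this one rule handles nonconvex smooth, convex smooth and convex nonsmooth problems. At unit batch size, however, their nonconvex bound stops at a residual of order $\sigma^2$, up to logarithms [23, Remark 1].

In view of [10], one might expect batches to be unnecessary here too. But (1.2) has an unusual feature: it observes the noise only *after* the proximal step. Noise that is absorbed by a constraint can bias the iterates without reducing the step size. We therefore ask:

*Does gradient mapping accumulation find stationary points with one sample per iteration, and what does it pay for the noise that it does not see?*

### 1.1 Our Contributions

We answer both questions with matching bounds, summarized in Table 1. The analysis in [23] uses two boundedness conditions, bounded iterates and bounded steps. Each turns out to determine its own exponent.

- **Bounded iterates.** One sample per iteration suffices at the cost of a single logarithm, and this logarithm is necessary even for a linear objective on a triangle. The same example shows that the convex rate $\sqrt{\log t/t}$ of [23, Theorem 3] cannot be improved by a sharper analysis, a point left open there.
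- **Bounded steps.** This is the hypothesis of the stochastic nonconvex theorem in [23], and we show that it holds whenever the noise is bounded. The complexity has exact order $\sigma^4\epsilon^{-6}\log^2(\sigma/\epsilon)$. Under the same hypothesis, $\widetilde O(\epsilon^{-4})$ samples suffice if $h=0$ or if the batches grow. Thus batching polynomially reduces the *total number of samples* for this method, in contrast to tuned (PG).
- **No boundedness.** The method still reaches every accuracy almost surely. Its complexity has exact order $\sigma^{10}\epsilon^{-12}$, and the lower bound uses i.i.d. additive noise.

**Table 1.** Worst-case median number of iterations until $\|\mathcal G(x_k)\|\le\epsilon$, for $\sigma\le1$ and large $\sigma/\epsilon$.

| Assumption | Complexity | Upper bound | Lower bound | Noise in the hard instance |
|---|---|---|---|---|
| Bounded iterates | $\Theta(\sigma^2\epsilon^{-4}\log(\sigma/\epsilon))$ | Thm. 1 | Thm. 4, $d=2$ | bounded, symmetric, additive |
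| Bounded steps | $\Theta(\sigma^4\epsilon^{-6}\log^2(\sigma/\epsilon))$ | Thm. 2 | Thm. 5, $d=9$ | bounded, symmetric |
| None | $\Theta(\sigma^{10}\epsilon^{-12})$ | Thm. 3 | Thm. 6, $d=3$ | additive |

Section 2 fixes the setting. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. Appendices A–C contain the proofs.

### 1.2 Related Work

**Stochastic Proximal Gradient Methods.** We use the Moreau envelope as a potential, following [10]. It is known that the choice of stationarity measure matters at unit batch size; see the example in [25]. Alacaoglu et al. [1] extend the envelope analysis to projected AMSGrad and scalar AdaGrad, assuming bounded stochastic gradients. Gürbüzbalaban et al. [15] obtain $O(\epsilon^{-4})$ samples for (1.1) with unknown smoothness and variance, using batches, restarts and validation. They also survey other adaptive approaches. These analyses do not cover (1.2).

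**Adaptive Step Sizes.** Step sizes driven by the movement of the iterates appear in [4, 12] for constrained convex problems and variational inequalities. The closest work to ours is [23], from which we take the algorithm and the idea of bounding $\mathbb E[S_k]$ by its own logarithm. Accumulating gradient differences is an alternative for convex composite problems [6, 21]. For $h=0$, rule (1.2) is a delayed AdaGrad-Norm step size [18], and the non-delayed version has complexity $\widetilde O(\epsilon^{-4})$ [3, 13, 22, 24]. Two of our devices have precedents in that literature: splitting the iterations into two classes [13], and telescoping step sizes to control correlations [22].

**Lower Bounds for Adaptive Methods.** The sensitivity of delayed step sizes to large samples is exploited in [8, 9]. Ou and Wang [19] show that bounded iterates change the convex guarantees of unconstrained AdaGrad. Hard instances consisting of a climb followed by a long gentle descent appear in [16, 17], for AdaGrad-Norm and Adam under heavy-tailed noise. Theorems 5 and 6 share that outline. The new ingredient is a thin constraint set that keeps the accumulator small. In Theorem 5 this set also produces the climb, so no rare event is involved. The effect resembles the rectification of noise in Brownian motors [20].

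## 2 Problem Setup

**Notation and Definitions.** We assume that $F^*:=\inf F$ is finite, that $F(x_1)-F^*\le\Delta$, and that $\nabla f$ is $L$-Lipschitz. Dividing $\ell$, $h$ and $\gamma$ by $L$ leaves the iterates unchanged, so we set $L=1$ throughout. For $\lambda>0$, the gradient mapping is
$$
\mathcal G_\lambda(x):=\lambda^{-1}\big(x-\operatorname{prox}_{\lambda h}(x-\lambda\nabla f(x))\big).
$$
We measure stationarity at the standard fixed scale $\mathcal G:=\mathcal G_1$, and study
$$
T_\epsilon:=\inf\{k\ge1:\|\mathcal G(x_k)\|\le\epsilon\}.
$$
Thus $T_\epsilon\le t$ means that the best of the first $t$ iterates is $\epsilon$-stationary.

The norm $\|\mathcal G_\lambda(x)\|$ is nonincreasing in $\lambda$, while $\lambda\|\mathcal G_\lambda(x)\|$ is nondecreasing [5, Theorem 10.9]. Hence all fixed scales are equivalent up to constants. The theorems of [23] use the moving scale $\lambda=\eta_k$. Since
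$$
\|\mathcal G(x_k)\|\le\max\{1,\eta_1\}\,\|\mathcal G_{\eta_k}(x_k)\|,\tag{2.1}
$$
our lower bounds also apply to their measure. Our upper bounds concern fixed scales only.

**The Algorithm.** We study Algorithm 1 of [23] at unit batch size.

> **Algorithm 1.** Choose $x_1\in\operatorname{dom}h$ and $\gamma,\eta>0$, and set $S_1=\gamma$. For $k=1,2,\dots$:
>
> 1. Draw a fresh sample $\xi_k$, and set $g_k=\nabla\ell(x_k;\xi_k)$ and $\eta_k=\eta/S_k$.
> 2. Set $x_{k+1}=\operatorname{prox}_{\eta_kh}(x_k-\eta_kg_k)$ and $d_k=\|x_{k+1}-x_k\|$.
> 3. Set $S_{k+1}^2=S_k^2(1+d_k^2/\eta^2)$.

Write $\delta_k:=\nabla f(x_k)-g_k$, and let $\mathbb E_k$ denote expectation conditional on $\xi_1,\dots,\xi_{k-1}$. The first assumption is always in force.

**Assumption 1.** For all $k$, $\mathbb E_k[\delta_k]=0$ and $\mathbb E_k\|\delta_k\|^2\le\sigma^2$.

The second is imposed only where stated. It parallels [23, Assumption 1], with part (b) centered at $x_1$ because $F$ need not have a minimizer.

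**Assumption 2.** Almost surely, for all $k$: (a) $d_k\le D$ (*bounded steps*); (b) $\|x_k-x_1\|\le D$ (*bounded iterates*).

Part (b) implies part (a) with the constant $2D$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\gamma,\eta,\Delta$ and $D$. They never depend on $\sigma$, $\epsilon$ or the dimension.

## 3 Convergence Analysis with Unit Batch Size

In this section $\gamma,\eta>0$, $\sigma\ge0$ and $\epsilon\in(0,1]$ are arbitrary, and
$$
K:=2+\sigma/\epsilon .
$$
Define the shifted Moreau envelope
$$
\phi(x):=\min_u\big\{F(u)+\|u-x\|^2\big\}-F^*\ge0 .
$$
The function being minimized is strongly convex, and we denote its minimizer by $\hat x$. Set $\phi_k:=\phi(x_k)$, $p_k:=2(x_k-\hat x_k)$ and $r_k:=\|p_k\|$. Inequality (3.1) below is a pathwise form of the descent estimate in [10] that retains the actual step length.

**Lemma 1.** *For every $k$, we have $\|\mathcal G(x_k)\|\le\frac32r_k$ and*
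$$
\frac{\phi_{k+1}-\phi_k}{\eta_k}\le-\frac{r_k^2}4+\langle\delta_k,p_k\rangle+2\|\delta_k\|d_k+3d_k^2,\tag{3.1}
$$
$$
\phi_{k+1}-\phi_k\le r_kd_k+d_k^2.\tag{3.2}
$$

**Bounded Iterates.** When the iterates are bounded, so is $\phi_k$, and (3.1) can be summed by parts.

**Theorem 1.** *Under Assumptions 1 and 2(b), $\ \mathbb E[T_\epsilon]\lesssim\epsilon^{-2}K^2\log K$.*

**Bounded Steps.** The next lemma shows that Assumption 2(a) holds automatically when the noise is bounded almost surely.

**Lemma 2.** *Let $C_0:=\max\{\eta(1+\eta_1),(2+3\eta_1)\sqrt\Delta\}$ and $\delta_0:=0$. Then $d_k\le C_0+\eta_k(\|\delta_{k-1}\|+\|\delta_k\|)$ for every $k$.*

With bounded steps alone, the envelope may grow. We use (3.1) when the next step is short in mean square, and (3.2) otherwise. In the first case the envelope decreases in expectation. In the second it increases by at most $O(K)$ times the mean squared step length, and the accumulator controls the sum of these terms.

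**Theorem 2.** *Under Assumptions 1 and 2(a), $\ \big(\mathbb E\sqrt{T_\epsilon}\big)^2\lesssim\epsilon^{-2}K^4\log^2K$.*

**No Boundedness.** Without Assumption 2, the sum $\sum_kd_k^2$ is no longer bounded by a multiple of $\log(S_k/\gamma)$. We then use the potential $\eta_k\phi_k$. A long step may increase $\phi_k$, but it also decreases $\eta_k$.

**Theorem 3.** *Under Assumption 1 alone, $\ \big(\mathbb E\sqrt{T_\epsilon}\big)^2\lesssim\epsilon^{-2}K^{10}$.*

**Remark 1.** By Markov's inequality, with probability at least $1-\beta$, the time $T_\epsilon$ is at most $1/\beta$ times the bound in Theorem 1, or $1/\beta^2$ times the bound in Theorem 2 or 3. For $\sigma=0$, all three bounds are $O(\epsilon^{-2})$.

## 4 Matching Lower Bounds

Fix any $\gamma,\eta,\Delta,D>0$. The theorems in this section hold for all $\sigma\in(0,1]$ and $0<\epsilon\le\sigma/K_0$, where $K_0$ depends only on these four constants. An *instance* consists of a $1$-smooth $f$, the indicator $h$ of a polyhedron, a point $x_1$ with $F(x_1)-F^*\le\Delta$, and a loss $\ell(x;\xi)$ with i.i.d. samples satisfying Assumption 1. As usual for complexity lower bounds, the instance may depend on $\epsilon$.

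**Bounded Iterates.** In a thin triangle, the noise throws the iterate against two nearly parallel walls. Their reaction pushes the iterate toward the wide end. All steps are short, so the accumulator reacts slowly.

**Theorem 4.** *There is an instance in $\mathbb R^2$ with linear $f$, a domain of diameter at most $D$, and bounded symmetric additive noise, on which every sample path satisfies*
$$
T_\epsilon\gtrsim\sigma^2\epsilon^{-4}\log(\sigma/\epsilon).
$$

**Corollary 1.** *Fix $\sigma\in(0,1]$. For every sufficiently large $t$, there is such an instance, with $\|\nabla f\|\le1$, on which $\bar x_t:=\frac1t\sum_{k=1}^tx_{k+1}$ always satisfies $F(\bar x_t)-F^*\gtrsim\sigma\sqrt{\log t/t}$.*

**Bounded Steps.** The reaction of the walls can also raise the objective. We use two thin cones to drive two coordinates around a closed loop. The objective couples this rotation to a third coordinate, which moves uphill like a screw.

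For $\sigma=1$, the orders of magnitude are as follows. The climb has slope $\epsilon$ and speed $\epsilon^2$, and lasts $\epsilon^{-4}\log(1/\epsilon)$ iterations. It therefore covers a distance $\epsilon^{-2}\log(1/\epsilon)$. The noise then becomes visible to the accumulator, and $t$ further iterations can undo a distance of only $\epsilon\sqrt t$.

**Theorem 5.** *There is an instance in $\mathbb R^9$ that satisfies Assumption 2(a), has symmetric noise with $\|\delta_k\|\le\sigma$, and on which every sample path satisfies*
$$
T_\epsilon\gtrsim\sigma^4\epsilon^{-6}\log^2(\sigma/\epsilon).
$$
*Moreover, $F(x_1)-F^*\lesssim\epsilon^2$, whereas $\sup_kF(x_k)-F^*\gtrsim(\sigma/\epsilon)\log(\sigma/\epsilon)$ on every sample path.*

**Remark 2.** The exponent $6$ needs both the proximal term and the small batch. If $h=0$, Assumption 2(a) gives $(\mathbb E\sqrt{T_\epsilon})^2\lesssim\epsilon^{-2}K^2\log^2K$; see the end of Appendix B.4. For general $h$ and batch size $k$ at iteration $k$, [23, Theorem 2] and (2.1) give $\widetilde O(\epsilon^{-2})$ iterations at fixed confidence. This amounts to $\widetilde O(\epsilon^{-4})$ samples.

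**No Boundedness.** For $\sigma=1$, the triangle keeps the step size of constant order for about $\epsilon^{-4}$ iterations. This is long enough to encounter a sample of size $\epsilon^{-2}$, which can lift the objective to height $\epsilon^{-4}$.

**Theorem 6.** *There is an instance in $\mathbb R^3$ with additive noise on which $T_\epsilon\gtrsim\sigma^{10}\epsilon^{-12}$ with probability greater than $1/2$.*

Together with Remark 1, these theorems prove all entries of Table 1.

## 5 Conclusion

Gradient mapping accumulation finds approximately stationary points without batches, tuning or boundedness assumptions. Its single-sample complexity is within a logarithm of that of tuned (PG) when the iterates are bounded, and is polynomially larger in the worst case otherwise. The boundedness conditions in its analysis therefore reflect real properties of the method.

Two questions remain. The noise in Theorem 5 depends on the query point, and the sample gradients are not Lipschitz uniformly in $\epsilon$. We do not know whether the exponent $6$ persists for additive noise or for uniformly smooth losses. We have also not determined the sharp dependence on $\gamma$, $\eta$ and the confidence level.

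## A Auxiliary Lemmas

We often use that $x\le a\sqrt x+b$ implies $x\le a^2+2b$ for $a,b,x\ge0$. The next two lemmas are variants of estimates in [23, Appendix A].

**Lemma 3.** *If $x,A\ge1$ and $x\le A(1+\log x)$, then $x\le2A\log(2A)$.*

*Proof.* Substitute $\log x\le x/(2A)+\log(2A)-1$ and rearrange. ∎

**Lemma 4.** *For all $n\ge0$ and $C>0$, Algorithm 1 satisfies*
$$
2\eta(S_{n+1}-\gamma)\le\sum_{k=1}^n\frac{d_k^2}{\eta_k},\qquad
\sum_{k=1}^n\min\{d_k^2,C^2\}\le2(\eta^2+C^2)\log\frac{S_{n+1}}\gamma,
$$
*and $\eta_{n+1}\ge\eta_1\exp\big(-\sum_{k=1}^nd_k^2/(2\eta^2)\big)$.*

*Proof.* The first claim follows by summing $S_{k+1}-S_k\le S_kd_k^2/(2\eta^2)$. For the other two, write $2\log(S_{n+1}/\gamma)=\sum_{k\le n}\log(1+d_k^2/\eta^2)$ and use $s/(1+s)\le\log(1+s)\le s$. ∎

The last lemma computes a projection onto the cone $\mathcal C_\theta:=\{(u,v)\in\mathbb R\times\mathbb R^2:\|v\|_1\le\theta u\}$, where $\theta>0$.

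**Lemma 5.** *Let $e,e'$ be the two standard basis vectors of $\mathbb R^2$, in either order. Let $a,u,u'>0$ and $\alpha\in\mathbb R$, and suppose that $m:=\theta^{-1}\big(\alpha+(u'-u)/a\big)$ satisfies $am\ge\theta u$. Then, for $\xi\in\{-1,1\}$, the projection of*
$$
\big(u-a\alpha,\ \pm\theta ue+\xi(am+\theta u')e'\big)
$$
*onto $\mathcal C_\theta$ is $(u',\xi\theta u'e')$.*

*Proof.* The claimed projection lies in $\mathcal C_\theta$. The residual is $(-\theta am,\nu)$, where $\nu=\pm\theta ue+\xi ame'$ and $\|\nu\|_\infty=am$. Its inner product with any $(\tilde u,\tilde v)\in\mathcal C_\theta$ is at most $am(\|\tilde v\|_1-\theta\tilde u)\le0$. Its inner product with the claimed projection is zero. These properties characterize the projection onto a closed convex cone. ∎

## B Proofs for Section 3

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Optimality of $\hat x_k$ gives $p_k-\nabla f(\hat x_k)\in\partial h(\hat x_k)$. Thus $\hat x_k=\operatorname{prox}_{\lambda h}(\hat x_k+\lambda p_k-\lambda\nabla f(\hat x_k))$ for every $\lambda>0$. Since the proximal map is nonexpansive and $x_k-\hat x_k=p_k/2$,
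$$
\lambda\|\mathcal G_\lambda(x_k)\|\le\Big(\frac12+\Big|\lambda-\frac12\Big|+\frac\lambda2\Big)r_k.\tag{B.1}
$$
Taking $\lambda=1$ proves the first claim.

For $u\in\operatorname{dom}h$, optimality of $x_{k+1}$ gives
$$
\langle g_k,x_{k+1}-u\rangle+h(x_{k+1})-h(u)\le\frac{\|x_k-u\|^2-\|x_{k+1}-u\|^2-d_k^2}{2\eta_k}.
$$
Smoothness gives $f(x_{k+1})-f(u)\le\langle\nabla f(x_k),x_{k+1}-u\rangle+\frac12d_k^2+\frac12\|x_k-u\|^2$. Adding the two inequalities,
$$
F(x_{k+1})-F(u)\le\langle\delta_k,x_{k+1}-u\rangle+\frac{d_k^2+\|x_k-u\|^2}2+\frac{\|x_k-u\|^2-\|x_{k+1}-u\|^2-d_k^2}{2\eta_k}.\tag{B.2}
$$
Take $u=\hat x_k$. By the definition of $\hat x_k$, the left side is at least $r_k^2/4-d_k^2$. Rearranging and dropping $-d_k^2/\eta_k$ yields
$$
\frac{\|x_{k+1}-\hat x_k\|^2-\|x_k-\hat x_k\|^2}{\eta_k}\le-\frac{r_k^2}4+\langle\delta_k,p_k\rangle+2\|\delta_k\|d_k+3d_k^2.
$$
Using $\hat x_k$ as a candidate in the definition of $\phi_{k+1}$, we also have
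$$
\phi_{k+1}-\phi_k\le\|x_{k+1}-\hat x_k\|^2-\|x_k-\hat x_k\|^2=\langle p_k,x_{k+1}-x_k\rangle+d_k^2.
$$
This proves (3.1) and (3.2). ∎

*Proof of Lemma 2.* For $k=1$, nonexpansiveness gives $d_1\le\eta_1\|\mathcal G_{\eta_1}(x_1)\|+\eta_1\|\delta_1\|$. The claim follows from (B.1) and $r_1^2/4\le\phi_1\le\Delta$.

For $k\ge2$, the vector $\zeta:=(x_{k-1}-x_k)/\eta_{k-1}-g_{k-1}$ belongs to $\partial h(x_k)$, so $x_k=\operatorname{prox}_{\eta_kh}(x_k+\eta_k\zeta)$. Hence
$$
d_k\le\eta_k\|g_k+\zeta\|\le\eta_k\Big(\frac{d_{k-1}}{\eta_{k-1}}+d_{k-1}+\|\delta_{k-1}\|+\|\delta_k\|\Big).
$$
The update of $S_k$ gives $\eta_kd_{k-1}\le\eta\,\eta_{k-1}$. The first two terms therefore contribute at most $\eta(1+\eta_1)$. ∎

### B.2 Common Estimates

Fix an integer $t\ge1$ and let $n:=\min\{t,T_\epsilon-1\}$. The event $\{k\le n\}$ is determined before $\xi_k$ is drawn. In the expectation of a sum over $k\le n$, each term may therefore be replaced by its conditional expectation. By Lemma 1,
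$$
r_k\ge2\epsilon/3\qquad\text{for }k\le n.\tag{B.3}
$$
Define
$$
s_k:=\sqrt{\mathbb E_k[d_k^2]},\qquad V:=\mathbb E\sum_{k\le n}d_k^2=\mathbb E\sum_{k\le n}s_k^2,\qquad M:=\mathbb E[S_{n+1}/\gamma]\ge1 .
$$

Summing (B.2) with $u=x_k$ gives
$$
\sum_{k\le n}\frac{d_k^2}{\eta_k}\le\Delta+\sum_{k\le n}\Big(\|\delta_k\|d_k+\frac{d_k^2}2\Big).
$$
Let $I$ be any, possibly random, subset of $\{1,\dots,n\}$. For $k\in I$, use $\|\delta_k\|d_k\le\eta_k\|\delta_k\|^2/2+d_k^2/(2\eta_k)$. Lemma 4 then gives
$$
\eta(S_{n+1}-\gamma)\le\Delta+\frac12\sum_{k\in I}\eta_k\|\delta_k\|^2+\sum_{k\le n,\,k\notin I}\|\delta_k\|d_k+\frac12\sum_{k\le n}d_k^2.\tag{B.4}
$$
Also $|I|\le(S_{n+1}/\eta)\sum_{k\in I}\eta_k$, so the Cauchy–Schwarz inequality gives
$$
\big(\mathbb E\sqrt{|I|}\big)^2\lesssim M\cdot\mathbb E\sum_{k\in I}\eta_k.\tag{B.5}
$$
Under either part of Assumption 2, Lemma 4 and Jensen's inequality give
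$$
V\lesssim\log M.\tag{B.6}
$$

All these expectations are finite. Indeed, Lemma 2 shows that each $d_k$ is square integrable. Hence $\phi_k$ and $r_k^2$ are integrable, because $r_k^2/4\le\phi_k\le\Delta+\|x_k-x_1\|^2$, and $M<\infty$ by (B.4).

We will bound $\mathbb E[n]$ or $\mathbb E\sqrt n$ uniformly in $t$. Each theorem then follows by monotone convergence as $t\to\infty$.

### B.3 Proof of Theorem 1

Let $N:=\mathbb E[n]$. We have $0\le\phi_k\le\Delta+D^2$, and $1/\eta_k$ is nondecreasing. Summation by parts therefore gives
$$
\sum_{k\le n}\frac{\phi_k-\phi_{k+1}}{\eta_k}\le\frac{(\Delta+D^2)S_{n+1}}\eta.
$$
By Cauchy–Schwarz, $\mathbb E\sum_{k\le n}\|\delta_k\|d_k\le\sigma\sqrt{NV}$. Summing (3.1) and using (B.3), and then applying (B.4) with $I=\emptyset$, we obtain
$$
\epsilon^2N\lesssim M+\sigma\sqrt{NV}+V,\qquad M\lesssim1+\sigma\sqrt{NV}+V.
$$
Since $\sigma\sqrt{NV}\le K\sqrt V\sqrt{\epsilon^2N}$, these imply $\epsilon^2N\lesssim K^2(1+V)$, and then $M\lesssim K^2(1+V)$.

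By (B.6) and Lemma 3, $M\lesssim K^2\log K$. Thus $1+V\lesssim\log K$, and $N\lesssim\epsilon^{-2}K^2\log K$. ∎

### B.4 Proof of Theorem 2

Let
$$
I:=\{k\le n:\ 2\sigma s_k+3s_k^2\le r_k^2/8\},\qquad W:=\mathbb E\sum_{k\in I}\eta_k .
$$
Membership of $k$ in $I$ is determined before $\xi_k$ is drawn. For $k\in I$, (3.1) and (B.3) give
$$
\mathbb E_k[\phi_{k+1}]-\phi_k\le-\eta_kr_k^2/8\le-\eta_k\epsilon^2/18.
$$

Now let $k\le n$ with $k\notin I$. Since $\sigma\le K\epsilon\le\frac32Kr_k$, we have $r_k^2<24Kr_ks_k+24s_k^2$. Considering the cases $r_k\le s_k$ and $r_k>s_k$, and using $K\ge2$, we get
$$
r_k\le36Ks_k,\qquad\epsilon\le54Ks_k,\qquad\sigma\le54K^2s_k.\tag{B.7}
$$
For such $k$, (3.2) gives $\mathbb E_k[\phi_{k+1}]-\phi_k\le r_ks_k+s_k^2\le37Ks_k^2$. Summing over both classes of iterations yields
$$
\epsilon^2W/18\le\Delta+37KV.\tag{B.8}
$$

Next we apply (B.4). For $k\le n$ with $k\notin I$, (B.7) gives $\mathbb E_k[\|\delta_k\|d_k]\le\sigma s_k\le54K^2s_k^2$. Together with (B.8), this shows that
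$$
M\lesssim1+\sigma^2W+K^2V\lesssim K^3(1+V).
$$
By (B.6), Lemma 3 and (B.8),
$$
M\lesssim K^3\log K,\qquad1+V\lesssim\log K,\qquad W\lesssim\epsilon^{-2}K\log K.
$$
Hence (B.5) gives $(\mathbb E\sqrt{|I|})^2\lesssim\epsilon^{-2}K^4\log^2K$. The middle inequality in (B.7) gives
$$
\mathbb E[n-|I|]\lesssim\epsilon^{-2}K^2V\lesssim\epsilon^{-2}K^2\log K.
$$
The theorem follows from $\sqrt n\le\sqrt{|I|}+\sqrt{n-|I|}$. ∎

*The case $h=0$.* Here smoothness gives $\mathbb E_k[f(x_{k+1})]\le f(x_k)-\eta_k\|\nabla f(x_k)\|^2+s_k^2/2$. Taking $I=\{1,\dots,n\}$, we obtain $\epsilon^2W\lesssim1+V$, and (B.4) gives $M\lesssim K^2(1+V)$. Now (B.6), Lemma 3 and (B.5) yield the bound stated in Remark 2.

### B.5 Proof of Theorem 3

Define
$$
q_k:=\frac{\eta_{k+1}}{\eta_k}\in(0,1],\qquad\omega_k:=\mathbb E_k[1-q_k^2],\qquad Q:=\mathbb E\sum_{k\le n}\eta_k^2,\qquad W:=\mathbb E\sum_{k\le n}\eta_k.
$$
The update of $S_k$ and telescoping give
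$$
q_k^2d_k^2=\eta^2(1-q_k^2),\qquad\mathbb E\sum_{k\le n}\eta_k^2\omega_k\le\eta_1^2.\tag{B.9}
$$

*Step 1: the squared step sizes.* Multiply (3.1) by $\eta_k\eta_{k+1}$ and use $\eta_{k+1}\phi_k\le\eta_k\phi_k$. This gives
$$
\eta_{k+1}\phi_{k+1}-\eta_k\phi_k\le\eta_k^2\big(X_k+2q_k\|\delta_k\|d_k+3q_kd_k^2\big),\qquad X_k:=q_k\Big(\langle\delta_k,p_k\rangle-\frac{r_k^2}4\Big).\tag{B.10}
$$
We claim that, for $k\le n$,
$$
\mathbb E_k[X_k]\le-\epsilon^2/36+(4\sigma^2+1)\omega_k.\tag{B.11}
$$
Suppose first that $\omega_k\le1/2$. Then $\mathbb E_k[q_k]\ge\mathbb E_k[q_k^2]\ge1/2$. Unbiasedness and $(1-q_k)^2\le1-q_k^2$ give
$$
\mathbb E_k[q_k\langle\delta_k,p_k\rangle]=\mathbb E_k[(q_k-1)\langle\delta_k,p_k\rangle]\le\sigma r_k\sqrt{\omega_k}\le r_k^2/16+4\sigma^2\omega_k.
$$
Thus $\mathbb E_k[X_k]\le-r_k^2/16+4\sigma^2\omega_k$, and (B.3) gives (B.11). If $\omega_k>1/2$, we use $X_k\le\|\delta_k\|^2$ instead. Then $\mathbb E_k[X_k]\le2\sigma^2\omega_k$ and $\epsilon^2/36\le\omega_k$, so (B.11) holds again.

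By (B.9) and Cauchy–Schwarz,
$$
\mathbb E_k[q_k\|\delta_k\|d_k]\le\sigma\eta\sqrt{\omega_k},\qquad\mathbb E_k[q_kd_k^2]\le\eta s_k\sqrt{\omega_k}.
$$
Sum (B.10), take expectations, and apply Cauchy–Schwarz and (B.9) once more:
$$
\frac{\epsilon^2Q}{36}\le\eta_1\Delta+(4\sigma^2+1)\eta_1^2+2\sigma\eta\eta_1\sqrt Q+3\eta\eta_1^2\sqrt V.
$$
Since $\sigma\le K\epsilon\le K$, it follows that $\epsilon^2Q\lesssim K^2+\sqrt V$. Hence
$$
\sigma^2Q\lesssim K^4+K^2\sqrt V.\tag{B.12}
$$

*Step 2: the squared step lengths.* If $d_k>2C_0$, Lemma 2 gives $d_k^2\le8\eta_k^2(\|\delta_{k-1}\|^2+\|\delta_k\|^2)$. Since the step sizes are nonincreasing,
$$
\sum_{k\le n}d_k^2\le\sum_{k\le n}\min\{d_k^2,4C_0^2\}+16\sum_{k\le n}\eta_k^2\|\delta_k\|^2.
$$
Lemma 4 and Jensen's inequality yield $V\lesssim\log M+\sigma^2Q$. Combining this with (B.12) gives
$$
V+\sigma^2Q\lesssim K^4+\log M.
$$

*Step 3: the number of iterations.* Multiply (3.1) by $\eta_k$, use $2\eta_k\|\delta_k\|d_k\le\eta_k^2\|\delta_k\|^2+d_k^2$, and sum. By (B.3),
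$$
\epsilon^2W/9\le\Delta+\sigma^2Q+(1+3\eta_1)V\lesssim K^4+\log M.
$$
Then (B.4) with $I=\{1,\dots,n\}$ gives
$$
M\lesssim1+\sigma^2W+V\lesssim K^6+K^2\log M.
$$
Using $\log M\le\sqrt M$, we conclude that $M\lesssim K^6$ and $W\lesssim\epsilon^{-2}K^4$. Finally, (B.5) gives $(\mathbb E\sqrt n)^2\lesssim\epsilon^{-2}K^{10}$. ∎

## C Proofs for Section 4

Each construction has a length scale $\rho\asymp\epsilon$ and an angle $\theta\asymp\epsilon/\sigma$, with $\rho\le\theta$. By increasing $K_0$, we may assume that $\theta$ is smaller than any given positive constant depending on $\gamma,\eta,\Delta,D$. We express this by saying "for small $\theta$". Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs.

### C.1 Proofs of Theorem 4 and Corollary 1

Set $\rho:=2\epsilon$ and $\theta:=4\rho/\sigma$. Let $h$ be the indicator of the triangle
$$
\mathcal T:=\{(u,v):|v|\le\theta u,\ u\le\rho\},
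$$
and let
$$
f(u,v):=\rho u,\qquad\ell(u,v;\xi):=\rho u-\tfrac\sigma2\xi v,\qquad x_1:=(\rho,\theta\rho).
$$
For small $\theta$, the initial gap $\rho^2$ is at most $\Delta$ and the diameter of $\mathcal T$ is at most $D$.

Call the two points $(\rho,\pm\theta\rho)$ the *base vertices*. At a base vertex, $x-\nabla f(x)=(0,\pm\theta\rho)$. The projection of this point has norm at most $\theta\rho$, because $0\in\mathcal T$. Hence $\|\mathcal G(x)\|\ge(1-\theta)\rho>\epsilon$ for $\theta<1/2$.

We claim that
$$
\text{if }x_k\text{ is a base vertex and }\eta_k\ge2\theta^2,\text{ then }x_{k+1}=(\rho,\xi_k\theta\rho).\tag{C.1}
$$
By symmetry, assume $\xi_k=1$. Then
$$
x_k-\eta_kg_k-(\rho,\theta\rho)=(-\eta_k\rho,m)=m(-\theta,1)+(\theta m-\eta_k\rho)(1,0),
$$
where $m\ge\eta_k\sigma/2-2\theta\rho$. We have $\theta m\ge2\eta_k\rho-2\theta^2\rho\ge\eta_k\rho$, so both coefficients are nonnegative. The vectors $(-\theta,1)$ and $(1,0)$ generate the normal cone of $\mathcal T$ at $(\rho,\theta\rho)$. This proves (C.1).

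Steps between base vertices have length at most $2\theta\rho$. Let
$$
N:=\Big\lfloor\frac{\eta^2\log(1/\theta)}{2\theta^2\rho^2}\Big\rfloor\asymp\sigma^2\epsilon^{-4}\log(\sigma/\epsilon).
$$
For small $\theta$, induction using Lemma 4 and (C.1) shows that $x_k$ is a base vertex and $\eta_k\ge\eta_1\theta\ge2\theta^2$ for all $k\le N+1$. Thus $T_\epsilon>N$, which proves Theorem 4.

For the corollary, choose $\epsilon^4=c\sigma^2(\log t)/t$ with a small constant $c>0$. For large $t$ we have $\log(\sigma/\epsilon)\ge\frac15\log t$, so $N\ge t$ if $c$ is small enough. Every point averaged in $\bar x_t$ then has $u=\rho$. Therefore $F(\bar x_t)-F^*=4\epsilon^2\asymp\sigma\sqrt{\log t/t}$. ∎

### C.2 Proof of Theorem 5

*Step 1: the problem.* Set
$$
\sigma_0:=\sigma\min\Big\{1,\frac D{2\eta_1}\Big\},\qquad\rho:=32\epsilon,\qquad\theta:=\frac{3\rho}{\sigma_0},\qquad\bar d:=15\theta\rho,
$$
$$
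N:=\Big\lfloor\frac{\eta^2\log(1/\theta)}{\bar d^2}\Big\rfloor,\qquad t:=\Big\lfloor\Big(\frac{N\rho}{2\eta}\Big)^2\Big\rfloor,\qquad\mu:=\frac{\theta\rho}{\eta_1(N+t+1)}.
$$
For small $\theta$,
$$
\theta\le\tfrac37,\qquad\sqrt\theta\le\eta_1/12,\qquad\bar d^2\le\eta^2\theta,\qquad N\theta\ge2\eta_1,\qquad\mu\le\rho.\tag{C.2}
$$

Write $x=(u_1,v_1,u_2,v_2,z,w,y)\in\mathbb R^9$, with $v_1,v_2\in\mathbb R^2$. Let $h$ be the indicator of
$$
\mathcal X:=\mathcal C_\theta\times\mathcal C_\theta\times[0,\infty)\times\mathbb R\times[0,\infty),
$$
and let
$$
f(x):=\rho(u_1+u_2)+\frac\rho8z+\frac{\rho^2}2\Big(\sin\frac{u_1}\rho\cos\frac z\rho+\sin\frac{u_2}\rho\sin\frac z\rho\Big)+\mu y.
$$
The coordinate $z$ will climb. The free coordinate $w$ lets us prescribe the step lengths, and $y$ serves as a clock.

The Hessians of $(a,b)\mapsto\sin a\cos b$ and $(a,b)\mapsto\sin a\sin b$ have norm at most one, so $f$ is $1$-smooth. Moreover,
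$$
\partial_{u_i}f\in\Big[\frac\rho2,\frac{3\rho}2\Big],\qquad
\partial_zf=\frac\rho8-\frac\rho2\Big(\sin\frac{u_1}\rho\sin\frac z\rho-\sin\frac{u_2}\rho\cos\frac z\rho\Big).\tag{C.3}
$$
In particular, $|\partial_zf|\le\rho$ and $\|\nabla f\|\le3\rho$. Since $|\sin a|\le|a|$, we have $f\ge\rho z/8\ge0$ on $\mathcal X$, and $F^*=f(0)=0$.

*Step 2: no feasible point with $z\ge\rho$ is $\epsilon$-stationary.* The projection onto $\mathcal X$ acts blockwise. If $u_1,u_2<\rho/16$, then $\partial_zf\ge\rho/16$. The $z$-component of $\mathcal G(x)$ is then $\min\{z,\partial_zf\}\ge\rho/16$.

Suppose instead that $u_i\ge\rho/16$ for some $i$. Let $P=(u_i,v_i)$ and $\alpha=\partial_{u_i}f(x)$, and let $P^+=(u^+,v^+)$ be the projection of $P-(\alpha,0)$ onto $\mathcal C_\theta$. If $u^+=0$, then $\|P-P^+\|\ge\rho/16$. Otherwise, testing the projection inequality at the origin gives
$$
\alpha u^+\le\langle P-P^+,P^+\rangle\le2u^+\|P-P^+\|,
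$$
so $\|P-P^+\|\ge\rho/4$. In every case, $\|\mathcal G(x)\|\ge\rho/16>\epsilon$.

*Step 3: the target trajectory.* For $1\le k\le N+1$, define
$$
\bar\eta_k:=\eta_1\Big(1+\frac{\bar d^2}{\eta^2}\Big)^{-(k-1)/2},\qquad\bar z_k:=\rho+(k-1)\theta\rho,\qquad\kappa_k:=\frac14+\frac{2\theta}{\bar\eta_k}.
$$
The choice of $N$ gives $\bar\eta_k\ge\eta_1\sqrt\theta$. By (C.2),
$$
\frac\theta{\bar\eta_k}\le\frac1{12},\qquad\kappa_k\le\frac12,\qquad0\le\kappa_{k+1}-\kappa_k\le\frac\theta{\bar\eta_k}\cdot\frac{\bar d^2}{\eta^2}\le\theta,\tag{C.4}
$$
where the last estimate is for $k\le N$. Now set
$$
\bar u_{1,k}:=\rho\Big(2\pi+\arcsin\Big(\kappa_k\sin\frac{\bar z_k}\rho\Big)\Big),\qquad
\bar u_{2,k}:=\rho\Big(2\pi-\arcsin\Big(\kappa_k\cos\frac{\bar z_k}\rho\Big)\Big).
$$
Since $\arcsin$ is $2$-Lipschitz on $[-\frac12,\frac12]$,
$$
5\rho\le\bar u_{i,k}\le7\rho,\qquad|\bar u_{i,k+1}-\bar u_{i,k}|\le3\theta\rho.\tag{C.5}
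$$
At $(u_1,u_2,z)=(\bar u_{1,k},\bar u_{2,k},\bar z_k)$, formula (C.3) gives
$$
\partial_zf=\frac\rho8-\frac{\rho\kappa_k}2=-\frac{\theta\rho}{\bar\eta_k}.\tag{C.6}
$$
Let $\alpha_{i,k}$ be the value of $\partial_{u_i}f$ at this point, and put
$$
m_{i,k}:=\frac1\theta\Big(\alpha_{i,k}+\frac{\bar u_{i,k+1}-\bar u_{i,k}}{\bar\eta_k}\Big)\qquad(k\le N).
$$
By (C.3)–(C.5), $\rho/(4\theta)\le m_{i,k}\le7\rho/(4\theta)$. In particular,
$$
\bar\eta_km_{i,k}\ge3\rho\ge\theta\bar u_{i,k}.\tag{C.7}
$$

*Step 4: the climb.* For now, let $g_k=\nabla f(x_k)-\xi_k\nu_k$ with deterministic vectors $\nu_k$. Step 6 will realize this oracle by a single loss function.

Let $e^k\in\mathbb R^2$ equal $(1,0)$ for odd $k$ and $(0,1)$ for even $k$. For $k\le N$, define
$$
b_k^2:=\sum_{i=1}^2\Big[(\bar u_{i,k+1}-\bar u_{i,k})^2+\theta^2\big(\bar u_{i,k}^2+\bar u_{i,k+1}^2\big)\Big]+\theta^2\rho^2+\bar\eta_k^2\mu^2\le216\,\theta^2\rho^2<\bar d^2.
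$$
Let the only nonzero components of $\nu_k$ be
$$
\Big(m_{i,k}+\frac{\theta\bar u_{i,k+1}}{\bar\eta_k}\Big)e^{k+1}\ \text{ in the block }v_i\ (i=1,2),\qquad
\frac{\sqrt{\bar d^2-b_k^2}}{\bar\eta_k}\ \text{ in the coordinate }w.
$$
By (C.2), (C.4) and (C.5), their norms are at most $2\rho/\theta$, $2\rho/\theta$ and $\rho/\theta$. Hence $\|\nu_k\|\le3\rho/\theta=\sigma_0$.

Start from the point with $u_i=\bar u_{i,1}$, $v_i=\theta\bar u_{i,1}e^1$, $z=\rho$, $w=0$ and $y=\theta\rho$. Its gap is at most $17\rho^2$, which is at most $\Delta$ for small $\theta$. No noise will act on $y$ during the first $N+t$ steps. By the choice of $\mu$, this coordinate stays positive and decreases by exactly $\eta_k\mu$ in each of them.

We claim that, for all $k\le N+1$ and all signs, $\eta_k=\bar\eta_k$ and the iterate $x_k$ has
$$
u_i=\bar u_{i,k},\qquad v_i=\pm\theta\bar u_{i,k}e^k,\qquad z=\bar z_k.\tag{C.8}
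$$
This holds for $k=1$. Suppose that it holds for some $k\le N$. By Lemma 5 and (C.7), the block $(u_i,v_i)$ moves to $(\bar u_{i,k+1},\xi_k\theta\bar u_{i,k+1}e^{k+1})$. By (C.6), $z$ increases by $\theta\rho$. Since $e^k\perp e^{k+1}$, the squared displacement of all coordinates other than $w$ equals $b_k^2$, whatever the signs. The coordinate $w$ contributes $\bar d^2-b_k^2$. Thus $d_k=\bar d$ and $\eta_{k+1}=\bar\eta_{k+1}$, which completes the induction.

In particular,
$$
F(x_{N+1})-F^*\ge N\theta\rho^2/8\asymp\theta^{-1}\log(1/\theta)\asymp(\sigma/\epsilon)\log(\sigma/\epsilon).
$$

*Step 5: the slow descent.* For $N<k\le N+t$, let $\nu_k$ be $\sigma_0$ times the unit vector of the coordinate $w$. Then $d_k/\eta_k\ge\sigma_0$, so $S_{N+j}^2\ge\gamma^2+(j-1)\sigma_0^2$ for $1\le j\le t$. Since $|\partial_zf|\le\rho$, the total decrease of $z$ during these steps is at most
$$
\rho\sum_{j=1}^t\eta_{N+j}\le\rho\eta_1+\frac{2\eta\rho\sqrt t}{\sigma_0}\le\rho\eta_1+\eta\theta\sqrt t\le N\theta\rho.
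$$
The last inequality uses (C.2) and the choice of $t$. Thus $z\ge\rho$ at all iterates up to $x_{N+t+1}$. By Step 2,
$$
T_\epsilon>t\asymp\theta^{-4}\rho^{-2}\log^2(1/\theta)\asymp\sigma^4\epsilon^{-6}\log^2(\sigma/\epsilon).
$$

*Step 6: a single loss function.* Let $\mathcal Y$ be the finite set of points that occur as $x_k$ for some $k\le N+t$ and some choice of signs. The coordinate $y$ is strictly decreasing along each path, and it is deterministic for $k\le N+1$. Its value therefore determines $k$ when $k\le N$, and otherwise shows that $k>N$. Since $\nu_k$ is constant for $k>N$, the rule $\nu(x_k):=\nu_k$ defines a function on $\mathcal Y$.

Choose $R>0$ so that the balls of radius $R$ around the points of $\mathcal Y$ are disjoint. Define
$$
\chi(x):=\sum_{x'\in\mathcal Y}\langle\nu(x'),x-x'\rangle\max\Big\{0,\,1-\frac{\|x-x'\|^2}{R^2}\Big\}^2,\qquad\ell(x;\xi):=f(x)-\xi\chi(x).
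$$
The function $\chi$ is continuously differentiable, and $\nabla\chi(x')=\nu(x')$ on $\mathcal Y$. If $\|x-x'\|=aR$ with $a\le1$, then $\nabla\chi(x)$ is the image of $\nu(x')$ under a symmetric matrix with eigenvalues $(1-a^2)^2$ and $(1-a^2)(1-5a^2)$. Both lie in $[-1,1]$, so $\|\nabla\chi\|\le\sigma_0$ everywhere.

This loss has mean $f$ and symmetric noise of norm at most $\sigma$, and it reproduces the first $N+t$ steps above. Finally, for every $k$ and small $\theta$,
$$
d_k\le\eta_1(3\rho+\sigma_0)\le3\eta_1\rho+D/2\le D.
$$
Hence Assumption 2(a) holds. ∎

### C.3 Proof of Theorem 6

*Step 1: the problem.* Take $\rho=2\epsilon$, $\theta=4\rho/\sigma$ and $\mathcal T$ as in Appendix C.1. Set
$$
N:=\lceil(\theta\rho)^{-2}\rceil,\quad J:=\frac\sigma2\sqrt N\Big(1-\frac1N\Big),\quad\underline\eta:=\eta_1e^{-2/\eta^2},\quad Z:=\underline\eta J,\quad\Lambda:=\frac{Z^2}{16\rho}.
$$
For small $\theta$, we have $J\ge\sigma\sqrt N/4\ge\theta^{-2}$, and
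$$
\underline\eta\ge2\theta^2,\qquad\rho\le Z/2,\qquad\eta_1J\le\Lambda/2.
$$

Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$, where $\psi'$ is the piecewise linear interpolant of the points
$$
(0,0),\quad\big(\tfrac Z4,\tfrac Z4\big),\quad\big(\tfrac Z2,0\big),\quad\big(\tfrac Z2+\rho,-\rho\big),\quad\big(\tfrac Z2+\Lambda,-\rho\big),\quad\big(\tfrac Z2+\Lambda+\rho,0\big),
$$
extended by zero on both sides. Then $\psi$ is $1$-smooth, and $\psi'=-\rho$ on $[Z,\Lambda]$. The positive and negative parts of $\psi'$ have the same area $Z^2/16=\rho\Lambda$, and the positive part comes first. Hence $\psi\ge0$.

Let $h$ be the indicator of $\mathcal T\times[0,\infty)$, let $f(u,v,z):=\rho u+\psi(z)$, and let $x_1:=(\rho,\theta\rho,0)$. The initial gap is $\rho^2\le\Delta$. A sample consists of a sign $\xi$ and an independent Bernoulli variable $B$ with mean $1/N$, and the loss is
$$
\ell(x;\xi,B):=f(x)-\frac\sigma2\xi v-\frac\sigma2\sqrt N\Big(B-\frac1N\Big)z.
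$$
The noise is additive and centered, and its variance is at most $\sigma^2/2$.

*Step 2: waiting for a jump.* Let $\tau$ be the first index with $B_\tau=1$. The event $\{\tau\le N\}$ has probability at least $1-1/e$, and we work on this event.

For $k<\tau$, the projection keeps $z_{k+1}=0$. Induction using (C.1) and Lemma 4 shows that, for all $k\le\tau$, the pair $(u_k,v_k)$ is a base vertex and
$$
\eta_k\ge\eta_1\exp\big(-2(N-1)\theta^2\rho^2/\eta^2\big)\ge\underline\eta.
$$
Hence $T_\epsilon>\tau$. Moreover, $z_{\tau+1}=\eta_\tau J\in[Z,\Lambda/2]$ and $S_{\tau+1}\ge J$.

*Step 3: the slow descent.* Whenever $z_k\in[Z,\Lambda]$, we have $\|\mathcal G(x_k)\|\ge\rho>\epsilon$ and
$$
z_{k+1}-z_k=\eta_k\Big(\rho+\frac\sigma2\sqrt N\Big(B_k-\frac1N\Big)\Big)\ge0.
$$
The increment is nonnegative because $\sigma/(2\sqrt N)\le\rho$. If in addition $B_k=1$, then $S_{k+1}^2\ge S_k^2+J^2$.

Condition on the history through step $\tau$, and let $E_j$ be the event that $z_{\tau+1},\dots,z_{\tau+j}\le\Lambda$. This event is determined before the sample at step $\tau+j$ is drawn. On $E_j$, all these values lie in $[Z,\Lambda]$, and
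$$
S_{\tau+j}^2\ge J^2(1+Y_j),\qquad Y_j:=B_{\tau+1}+\dots+B_{\tau+j-1}.
$$
The variable $Y_j$ is binomial, so
$$
\mathbb E\Big[\frac1{1+Y_j}\Big]=\frac Nj\Big(1-\Big(1-\frac1N\Big)^j\Big)\le\frac Nj.
$$
By Jensen's inequality and $J\ge\sigma\sqrt N/4$,
$$
\mathbb E\big[(z_{\tau+j+1}-z_{\tau+j})\mathbf 1_{E_j}\big]=\rho\,\mathbb E\big[\eta_{\tau+j}\mathbf 1_{E_j}\big]\le\frac{\rho\eta}J\sqrt{\frac Nj}\le\frac{\eta\theta}{\sqrt j}.
$$
The sum of these nonnegative increments over $j\le t$ has mean at most $2\eta\theta\sqrt t$. If $E_{t+1}$ fails, the sum is at least $\Lambda/2$. For $t:=\lfloor(\Lambda/(20\eta\theta))^2\rfloor$, Markov's inequality shows that this has conditional probability at most $1/5$.

Therefore $T_\epsilon>t$ with probability at least $\frac45(1-1/e)>\frac12$. Since $\Lambda\gtrsim\theta^{-4}\rho^{-1}$, we have
$$
t\gtrsim\theta^{-10}\rho^{-2}\asymp\sigma^{10}\epsilon^{-12}.\qquad∎
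$$
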